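# Work Measures for Restless Bandits: Indexability at Positive Wages and Square-Root Pivot Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restless bandit is indexable when the parametric simplex method, driven by a falling wage for work, switches each state at most once. Whether this happens depends on how work is measured. This paper determines what the choice of work measure can achieve in a finite discounted model with $n$ controllable states and horizon $H=1/(1-\beta)$. The contributions are as follows: (i) every bandit is indexable at positive wages under some work measure, which depends on the rewards and is computable in polynomial time from rational data, whereas a three-state example rules this out over all real wages; (ii) with independent random work rates, the method solves any Markov decision process having $m$ nonpassive actions in $\widetilde O(n\sqrt{mH})$ expected pivots, against the $\widetilde O(nmH)$ known for Dantzig's rule; and (iii) for bandits with $H\ge128$ and $2\log_2H\le n\le H$, every distribution of work rates chosen without inspecting the model incurs $\widetilde\Omega(n^{3/2}\sqrt H)$ expected pivots on some instance. In that range, (ii) is therefore optimal among such distributions up to logarithmic factors.

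*Key words:* restless bandits; indexability; marginal productivity index; Markov decision processes; parametric simplex; randomized pivot rules; computational complexity

## 1. Introduction

A *restless bandit* is a project that can be engaged or rested, and whose state may move in either case. Whittle (1988) proposed to ration effort among such projects by charging a wage for work, and ranking each state by the wage at which engaging it ceases to pay. The ranking exists only if the project is *indexable*, meaning that no state returns to rest as the wage falls. Allowing the work expended to depend on the state leads to the *marginal productivity index* (MPI); see Niño-Mora (2002). Niño-Mora (2007) characterized indexability through the path of the parametric simplex method of Gass and Saaty (1955), obtaining a cubic-time test and the LP-indexability conditions. Gast et al. (2023) gave a subcubic test.

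These tests take the work measure as given. Yet the simulations in Niño-Mora (2007, Sec. 7.1) show that two ways of counting work in the same model yield different frequencies of indexability. This raises the question of how much nonindexability is due to the project, and how much to the way its work is counted. The question also has an algorithmic side. Lowering the wage to zero solves the underlying *Markov decision process* (MDP). Each work measure thus defines a pivot rule, and indexability is the case of at most one pivot per state.

We address the question for finite discounted models with any number of actions. Let $n$ be the number of controllable states, $m$ the number of active (nonpassive) actions, $a$ the largest number of actions in a state, and $H$ the horizon. The contributions are the following.

(i) *Designed work measures.* Every model is indexable at positive wages under some work measure (Theorem 3.2). Positive wages are the ones that price an upper limit on work. The statement is false if all real wages are admitted (Proposition 3.4).

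(ii) *Random work measures.* If the work rates are drawn independently from a fixed law, the expected number of switches of each state is at most
$$2\ln a+\sqrt{2mH\,\ln a\,\ln(mH^2)}.$$
For rewards in $[0,1]$ and $0<\varepsilon\le1$, an $\varepsilon$-optimal policy is reached after $O\big(\sqrt{H\ln a\,\ln(H/\varepsilon)}+\ln a\big)$ expected switches per state, whatever the number of states (Theorem 4.4).

(iii) *Lower bounds.* For bandits with $H\ge128$ and $2\log_2H\le n\le H$, no distribution of work rates chosen without inspecting the model improves the worst-case total in (ii) by more than a factor $O(\log^2H)$. Further, on some bandits every work measure whose rates are within a constant factor of each other makes a state switch $\Omega(\sqrt H)$ times (Theorem 5.2).

The measure in (i) is built from an optimal policy, and its rates grow geometrically. It does not supply a Whittle index when the resource constraint dictates that work be measured in time. Its closest relatives are the $n$-step vectors of Pang and Chandrasekaran (1985), which serve all right-hand sides of a complementarity problem but require special matrices. Geometric weights were used to obtain short parametric paths on 0/1 polytopes by Black et al. (2025). For general polytopes there is no analogue of (i): Black and Xue (2026) exhibit an objective for which every coherent monotone path is exponentially long. Corollary 3.3 shows that MDP polytopes never behave in this way.

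Result (ii) should be compared with the work initiated by Ye (2011), who proved that Dantzig's rule is strongly polynomial for a fixed discount factor. Refinements by Hansen et al. (2013) and Scherrer (2016) give $O(mH\log H)$ iterations for Howard's method, each of which may switch every state. For Dantzig's rule, Scherrer obtains $O(nmH\log H)$ pivots when all states are controllable. To our knowledge, the published pivot bounds that are polynomial in $n$ and $m$ and cover general transitions are all at least linear in $H$; see Kaul and Végh (2026) for a recent account. Deterministic transitions allow bounds free of $H$ (Post and Ye 2015). Interior-point methods depend only logarithmically on $H$ (Ye 2005), so our improvement concerns pivot counts and not the best running time.

Several ingredients have precedents. Random auxiliary objectives appear in Kelner and Spielman (2006) and Dadush and Hähnle (2016). Conditioning on all random coefficients but one is standard in smoothed analysis (Beier and Vöcking 2006, Brunsch et al. 2015). Our square root comes from bounding both the sum of the jumps in work along the path and the sum of their reciprocals. This is akin to the balance between edge lengths and angles in Huiberts et al. (2023) and Bach and Huiberts (2025), although here the constraints are not perturbed. The lower bound uses a folding recursion of the kind found in Allamigeon et al. (2018) and Kaul and Végh (2026).

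Section 2 reviews the model and its marginal measures. Section 3 constructs the indexing work measure. Section 4 analyzes random work measures, and Section 5 proves the lower bounds. Section 6 treats the average criterion.

## 2. Wage Problems and Marginal Measures

This section fixes notation, which follows Niño-Mora (2007) except that a state may have several active actions.

### 2.1 The Model

The state space $N$ is finite. Each state $i$ has a finite set $A_i$ of actions, and these sets are disjoint. One action $o_i\in A_i$ is *passive* and the others are *active*. A state is *controllable* if it has an active action. There are $n\ge1$ controllable states and $m$ active actions, and $a\triangleq\max_i|A_i|$. A *bandit* is a model with $a=2$, so that $m=n$. Any MDP fits this description once the actions of a starting policy are declared passive.

Action $e$ earns a reward $r_e$, expends work $q_e$, and has discounted transition weights $\phi_{ej}\ge0$ satisfying
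$$\sum_{j\in N}\phi_{ej}\le\beta\triangleq1-1/H,\qquad H\ge2.$$
This covers discrete-time MDPs and the discrete-stage form of semi-Markov ones. A *work vector* $q$ has $q_e=0$ for passive actions and $q_e>0$ for active ones. We call its active entries *work rates*.

A *policy* $\sigma$ selects an action $\sigma(i)\in A_i$ in each state. The all-passive policy is denoted by $\emptyset$. Let $\Phi^\sigma\triangleq(\phi_{\sigma(i)j})$. The occupancy measure $x^\sigma_{ie}$ equals $[(I-\Phi^\sigma)^{-1}]_{ij}$ if $e=\sigma(j)$, and is zero if $\sigma$ does not use $e$. Thus,
$$x^\sigma_{ie}\ge0,\qquad x^\sigma_{i,\sigma(i)}\ge1,\qquad\sum_ex^\sigma_{ie}\le H.\tag{1}$$
The *reward* and *work measures* are
$$f_i^\sigma\triangleq\sum_er_ex^\sigma_{ie},\qquad g_i^\sigma\triangleq\sum_eq_ex^\sigma_{ie}.$$
We drop the subscript $i$ to denote a sum over initial states, as in $f^\sigma$, $g^\sigma$ and $x^\sigma_e$.

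A policy is *optimal at wage* $\nu$ if it attains $\vartheta_i(\nu)\triangleq\max_\sigma(f_i^\sigma-\nu g_i^\sigma)$ for every $i$. Such a policy exists (Puterman 1994). Hence the optimal policies are exactly the maximizers of $f^\sigma-\nu g^\sigma$.

### 2.2 Marginal Measures

For $e\in A_i$, the *marginal reward* and *marginal work* relative to $\sigma$ are
$$d_e^\sigma\triangleq r_e+\sum_j\phi_{ej}f_j^\sigma-f_i^\sigma,\qquad w_e^\sigma\triangleq q_e+\sum_j\phi_{ej}g_j^\sigma-g_i^\sigma.$$
Both vanish if $\sigma$ uses $e$. We call $d^\sigma_e-\nu w^\sigma_e$ the *reduced cost* of $e$. The following facts are standard; cf. Niño-Mora (2007, Lemmas 3.3 and 4.2).

**Lemma 2.1**

(a) *For any policies $\sigma,\tau$ and state $i$,*
$$f_i^\tau-f_i^\sigma=\sum_ed_e^\sigma x^\tau_{ie},\qquad g_i^\tau-g_i^\sigma=\sum_ew_e^\sigma x^\tau_{ie}.$$

(b) *A policy $\sigma$ is optimal at $\nu$ iff all its reduced costs are nonpositive. In that case, the optimal policies are those using only actions of zero reduced cost, which we call optimal actions.*

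*Proof.* The vector $(I-\Phi^\tau)(f_i^\tau-f_i^\sigma)_{i\in N}$ has entries $d^\sigma_{\tau(i)}$, and likewise for work. This gives (a). Part (b) follows from (a) and (1), noting that switching to an action of positive reduced cost raises the value of its state. □

### 2.3 Indexability and Switch Counts

**Definition 2.2** A model is *indexable at positive wages* under $q$ if each controllable state $j$ has an *index* $\nu_j^*\ge0$ and an active action $e_j$ with the following property. The only optimal action at $j$ is $e_j$ for $0<\nu<\nu^*_j$, and it is $o_j$ for $\nu>\nu_j^*$.

**Definition 2.3** The *switch count* $K_j(q)$ is the largest $K$ for which there are wages $\nu_0>\dots>\nu_K>0$ such that $j$ has a unique optimal action at each of them, and this action changes from each wage to the next. It is zero if there are no such wages.

Indexability at positive wages implies $K_j(q)\le1$. The parametric simplex method keeps an optimal policy while $\nu$ falls from $+\infty$ to $0$. It therefore pivots at least $K_j(q)$ times at state $j$, however ties are broken.

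## 3. Existence of an Indexing Work Measure

### 3.1 Profitable Active Sets

Let $\sigma^*$ be a policy that is optimal at wage zero and is passive wherever the passive action is optimal. Let $J$ be the set of states where it is active, and put $e_j\triangleq\sigma^*(j)$ for $j\in J$. We identify $S\subseteq J$ with the policy that uses $e_j$ at each $j\in S$ and is passive elsewhere. For $j\in J$, write $d_j^S\triangleq d^S_{e_j}-d^S_{o_j}$.

For $S'\subset S\subseteq J$, applying Lemma 2.1(a) in both directions gives
$$f^S-f^{S'}=\sum_{j\in S\setminus S'}d_j^S\,x^{S'}_{o_j}=\sum_{j\in S\setminus S'}d_j^{S'}\,x^{S}_{e_j},\tag{2}$$
where all the occupancies shown are positive.

Call $S$ *profitable* if $d_j^S>0$ for every $j\in S$. The set $J$ is profitable by the choice of $\sigma^*$. The next result shows that a profitable set stays profitable when its least valuable state is removed.

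**Lemma 3.1** *Let $S\neq\emptyset$ be profitable, and let $j\in S$ maximize $f^{S\setminus\{j\}}$. Then $S\setminus\{j\}$ is profitable.*

*Proof.* Suppose that $d_l^{S\setminus\{j\}}\le0$ for some $l\in S\setminus\{j\}$, and let $S'\triangleq S\setminus\{j,l\}$. The first identity in (2) and the choice of $j$ give
$$f^{S'}\ge f^{S\setminus\{j\}}\ge f^{S\setminus\{l\}}.$$
Thus adding either $l$ or $j$ to $S'$ does not increase $f$. By the second identity, $d_l^{S'}\le0$ and $d_j^{S'}\le0$. That identity, applied now to $S'\subset S$, yields $f^S\le f^{S'}$. But $S$ is profitable, so the first identity yields $f^S>f^{S'}$, a contradiction. □

### 3.2 Construction of the Work Measure

**Theorem 3.2** *Every model is indexable at positive wages under some work vector. For rational data, such a vector and the resulting index can be computed in polynomial time.*

*Proof.* If $J=\emptyset$, any work vector will do, since $d_e^\emptyset\le0$ and $w_e^\emptyset=q_e>0$ for active $e$. Otherwise, repeated use of Lemma 3.1 gives profitable sets
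$$\emptyset=S_0\subset S_1\subset\dots\subset S_k=J,\qquad S_t=S_{t-1}\cup\{i_t\}.$$
By (2), $d_{i_t}^{S_{t-1}}>0$. Let $\underline d>0$ be the least of the numbers $d_{i_t}^{S_{t-1}}$ and $d_j^{S_t}$, for $1\le t\le k$ and $j\in S_t$. Let $\overline d\ge\underline d$ be the largest $|d_e^{S_t}|$ over all $e$ and $0\le t\le k$. These quantities do not involve $q$. Define
$$M\triangleq8H\overline d/\underline d,\qquad q_{e_{i_t}}\triangleq M^t\quad(1\le t\le k),$$
and give all other active actions the rate $M^{k+1}$.

Fix $1\le t\le k$. Since $0\le g_i^{S_{t-1}}\le HM^{t-1}$ for all $i$, every action satisfies
$$|w_e^{S_{t-1}}-q_e|\le HM^{t-1}\le M^t/8.\tag{3}$$
It follows that
$$\nu_t\triangleq\frac{d^{S_{t-1}}_{e_{i_t}}}{w^{S_{t-1}}_{e_{i_t}}}\in\left[\frac{\underline d}{2M^t},\frac{2\overline d}{M^t}\right],$$
and hence $\nu_1>\dots>\nu_k>0$.

Consider the reduced costs relative to $S_{t-1}$ at wage $\nu_t$. The actions that this policy does not use are of three kinds.

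- The action $e_{i_t}$ has reduced cost zero.
- A passive action at a state of $S_{t-1}$ has, by (3), reduced cost at most $-\underline d+2H\overline d/M<0$.
- Any other unused action is active with rate at least $M^{t+1}$. By (3), its marginal work is at least $M^{t+1}/2$. Its reduced cost is thus at most $\overline d-\underline dM/4<0$.

By Lemma 2.1(b), the optimal policies at $\nu_t$ are exactly $S_{t-1}$ and $S_t$.

Put $\nu_{k+1}\triangleq0$. For $1\le t\le k$, policy $S_t$ is optimal at both ends of $[\nu_{t+1},\nu_t]$. The only action that is optimal at $\nu_t$ and is not used by $S_t$ is $o_{i_t}$, and this action is not optimal at $\nu_{t+1}$. Reduced costs are affine in $\nu$, so $S_t$ is the unique optimal policy on $(\nu_{t+1},\nu_t)$. Also, $\emptyset$ is the unique optimal policy for $\nu>\nu_1$, because $w_e^\emptyset=q_e>0$ for active $e$. Definition 2.2 therefore holds, with $\nu^*_{i_t}=\nu_t$ and with $\nu_j^*=0$ for $j\notin J$.

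The construction takes one linear program, to find $\sigma^*$, and $O(n^2)$ policy evaluations. All numbers involved have polynomial encoding length. □

By Lemma 2.1(a), the positive index values have the usual MPI form
$$\nu^*_{i_t}=\frac{f^{S_t}-f^{S_{t-1}}}{g^{S_t}-g^{S_{t-1}}}.$$

The theorem has a consequence for the *occupancy polytope*, the convex hull of the vectors $x^\sigma$. A *coherent monotone path* for an objective $r$ is an edge path traced by the maximizers of $\lambda r-q$ as $\lambda$ ranges over $\mathbb R$, for some vector $q$.

**Corollary 3.3** *Every linear objective with a unique minimizer and a unique maximizer over the occupancy polytope has a coherent monotone path with at most $n$ edges.*

*Proof.* Declare the minimizing policy passive, and take $q$ from the preceding proof. For $\lambda\le0$, the passive policy is the unique maximizer of $\lambda f^\sigma-g^\sigma$. For $\lambda>0$, the maximizers are the optimal policies at wage $1/\lambda$. The path is thus $S_0,\dots,S_k$. □

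### 3.3 A Counterexample for Negative Wages

A bandit is indexable over all real wages if each controllable state $j$ has a finite $\nu_j^*$ such that the active action is optimal at $j$ iff $\nu\le\nu_j^*$.

**Proposition 3.4** *There is a three-state bandit that is not indexable over all real wages, whatever real amounts of work are assigned to its active and passive actions.*

*Proof.* Let $\beta=4/5$, with deterministic transitions. The active ones are $1\to1$, $2\to3$, $3\to2$, and the passive ones are $1\to2$, $2\to1$, $3\to3$. Active rewards are $(0,1,-7)$ and passive rewards are zero.

Suppose the bandit is indexable. By Lemma 2.1(a), replacing each $q_e$ by $w_e^\emptyset$ shifts $g_i^\sigma$ by an amount independent of $\sigma$. We may thus assume that passive work is zero. Denote active work by $q_1,q_2,q_3$. These are nonnegative, since $\emptyset$ is optimal for all large $\nu$.

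The all-active policy $N$ is optimal as $\nu\to-\infty$, so $w^N_{o_1}=\beta g_2^N-g_1^N\le0$. Here $g_1^N=5q_1$ and $g_2^N=(q_2+\beta q_3)/(1-\beta^2)$, whence
$$q_2+\tfrac45q_3\le\tfrac94q_1.$$
If $q_1=0$, then $q=0$, the wage has no effect, and no index exists. So we may scale to $q_1=1$, which gives $q_2\le9/4$ and $q_3<3$.

At $\nu=0$, the active set $\{2\}$ has values $(0.8,1,0)$. The one-step values of the unused actions are $(0.64,0.64,-6.2)$, so it is uniquely optimal. At $\nu=-1$, the active set $\{1\}$ has values $(5,4,0)$. The unused actions give $(3.2,\,1+q_2,\,q_3-3.8)$, so it is uniquely optimal. State 2 thus returns to rest as the wage falls, a contradiction. □

## 4. Random Work Measures

We now choose the work vector without looking at rewards or transitions.

**Assumption 4.1** The work rates $q_e$ are independent and take values in $(0,\bar q]$. For some $\kappa>0$, their densities $p_e$ and distribution functions $F_e$ satisfy
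$$p_e(t)\le\kappa\Big\{F_e(t)+\frac1{a-1}\Big\},\qquad t\in\mathbb R.$$

We write $\theta\triangleq\kappa\bar q$. Two cases are of interest.

- The *logarithmic law* takes $q_e=\ln U_e$, with $U_e$ uniform on $(1,a]$. Here $\kappa=1$ and $\theta=\ln a$.
- For a bandit, rates uniform on $[1,1+\delta]$ perturb Whittle's unit rates. Here $\kappa=1/\delta$ and $\theta=1+1/\delta$.

### 4.1 The Randomized Parametric Simplex Algorithm

**Lemma 4.2** *Under Assumption 4.1, the following holds almost surely. The optimal policy is unique at all but finitely many positive wages. At each exceptional wage there are exactly two optimal policies, which differ in one state. One is optimal just above that wage, and the other just below it.*

*Proof.* No three of the vectors $x^\sigma$ are collinear, since the support of the middle one would contain the supports of the other two. All of them solve
$$\sum_{e\in A_j}x_e-\sum_e\phi_{ej}x_e=1,\qquad j\in N.$$
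As $I-\Phi^\emptyset$ is nonsingular, a difference of solutions is determined by its active coordinates. Hence, for distinct $\sigma,\tau,\pi$, the active parts of $x^\tau-x^\sigma$ and $x^\pi-x^\sigma$ are nonzero and linearly independent.

It follows that $g^\tau-g^\sigma$ has a density on the line, and that $(g^\tau-g^\sigma,g^\pi-g^\sigma)$ has a density in the plane. Almost surely, the former is nonzero and the latter is not a multiple of the fixed vector $(f^\tau-f^\sigma,f^\pi-f^\sigma)$. The lines $f^\sigma-\nu g^\sigma$ then have distinct slopes, and no three meet at a positive wage. This proves all the claims except that the two policies differ in one state. That claim holds because the optimal policies form a product set, by Lemma 2.1(b). □

Table 1 shows the resulting algorithm. If $\sigma$ is optimal at some positive wage, then $d_e^\sigma>0$ implies $w_e^\sigma>0$. As the wage falls, $\sigma$ remains optimal down to the largest ratio $d_e^\sigma/w_e^\sigma$ with $d_e^\sigma>0$, or down to zero if there is no such action. So, almost surely, the algorithm pivots once at each exceptional wage above $\nu_{\min}$, and returns a policy that is optimal at $\nu_{\min}$. For $\nu_{\min}=0$, it pivots exactly $K_j(q)$ times at state $j$.

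**Table 1: The Randomized Parametric Simplex (RPS) Algorithm.**

> **input** a final wage $\nu_{\min}\ge0$
>
> draw $q$; $\ \sigma:=\emptyset$
>
> **while** some action has $d_e^\sigma>0$ **do**
>
> &emsp;**pick** $e^*\in\arg\max\{d_e^\sigma/w_e^\sigma: d_e^\sigma>0\}$
>
> &emsp;**if** $d_{e^*}^\sigma/w_{e^*}^\sigma\le\nu_{\min}$, **return** $\sigma$
>
> &emsp;switch $\sigma$ to $e^*$ in the state of $e^*$; update $d^\sigma$ and $w^\sigma$
>
> **end** {while}
>
> **return** $\sigma$

### 4.2 Jumps in Work

Consider a pivot at state $j$ and wage $\nu$. Let $\sigma$ be the policy that is optimal just above $\nu$, and $\tau$ the one that is optimal just below. Define the *jump* of the pivot by
$$\Delta(\nu)\triangleq g_j^\tau-g_j^\sigma=\frac{f_j^\tau-f_j^\sigma}{\nu}.\tag{4}$$
By Lemma 2.1(a),
$$g_i^\tau-g_i^\sigma=w^\sigma_{\tau(j)}x^\tau_{i,\tau(j)}=-w^\tau_{\sigma(j)}x^\sigma_{i,\sigma(j)},\qquad i\in N.$$
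Since $g^\tau>g^\sigma$, all these differences are nonnegative. Taking $i=j$ and using (1) gives
$$\Delta(\nu)\ge w^\sigma_{\tau(j)}>0,\qquad\Delta(\nu)\ge-w^\tau_{\sigma(j)}>0.\tag{5}$$

Let $\mathscr P_j$ be the set of positive wages at which a pivot occurs at $j$. The work measure $g_j$ never decreases along the path, and it lies in $[0,H\bar q]$. Therefore,
$$\sum_{\nu\in\mathscr P_j}\Delta(\nu)\le H\bar q.\tag{6}$$
This limits the number of large jumps. The next result limits the number of small ones.

**Lemma 4.3** *Under Assumption 4.1, for every state $j$ and measurable $\psi\ge0$,*
$$\mathbb E\Bigg[\sum_{\nu\in\mathscr P_j}\frac{\psi(\nu)}{\Delta(\nu)}\Bigg]\le2\kappa\int_0^\infty\psi(\nu)\,\frac{d\nu}{\nu}.$$

*Proof.* A pivot at $j$ exchanges two actions, at least one of which is active. Fix an active $e\in A_j$, and condition on all rates other than $q_e$. Let $\vartheta^-$ be the optimal value function of the *reduced model*, in which $e$ is deleted, and define
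$$h(\nu)\triangleq\frac1\nu\Big\{r_e+\sum_l\phi_{el}\vartheta^-_l(\nu)-\vartheta_j^-(\nu)\Big\}.$$
This function does not depend on $q_e$. If $\pi$ is optimal at $\nu$ in the reduced model, then
$$d_e^\pi-\nu w_e^\pi=\nu\{h(\nu)-q_e\}.\tag{7}$$
By Lemma 2.1(b), such a $\pi$ is optimal in the full model iff $q_e\ge h(\nu)$. Let $E_e(\nu)$ be the event that every optimal policy at $\nu$ uses $e$. Its conditional probability is thus $F_e(h(\nu))$.

Divide $(0,\infty)$ at finitely many points into open intervals, on each of which a single policy $\pi$ is optimal in the reduced model. On such an interval, (7) shows that $h(\nu)$ equals $d_e^\pi/\nu$ plus a constant. So $h$ is constant or strictly monotone there. Almost surely, $q_e$ avoids the values that $h$ takes at the division points and on the intervals where it is constant.

Suppose that $e$ enters or leaves at wage $\nu$. Then the policy of the pivot that avoids $e$ is optimal in the reduced model, and $e$ has zero reduced cost. Hence $h(\nu)=q_e$, so $\nu$ lies in an interval where $h$ is strictly monotone. The policy $\pi$ of that interval is optimal in the full model at $\nu$, so by Lemma 4.2 it is one of the two policies of the pivot. From (7) and (5),
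$$\nu|h'(\nu)|=|d_e^\pi|/\nu=|w_e^\pi|\le\Delta(\nu).$$

Let $I$ be one of the intervals where $h$ is strictly monotone, and let $\nu(t)$ be the inverse of $h$ on $I$. The conditional expected contribution of the pivots in $I$ that involve $e$ is at most
$$\int_{h(I)}\frac{\psi(\nu(t))}{\nu(t)\,|h'(\nu(t))|}\,p_e(t)\,dt=\int_I\psi(\nu)\,p_e(h(\nu))\,\frac{d\nu}\nu.$$
Add over the intervals, apply Assumption 4.1, and remove the conditioning. The pivots involving $e$ contribute at most
$$\kappa\int_0^\infty\psi(\nu)\Big\{\mathbb P\big(E_e(\nu)\big)+\frac1{a-1}\Big\}\frac{d\nu}\nu.$$
State $j$ has at most $a-1$ active actions, and their events $E_e(\nu)$ are disjoint. Adding over these actions completes the proof. □

### 4.3 The Square-Root Bound

**Theorem 4.4** *Under Assumption 4.1, the following holds for every model and every state $j$.*

(a) *For any fixed Borel set $I\subseteq(0,\infty)$,*
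$$\mathbb E\,|\mathscr P_j\cap I|\le\Big(2\theta H\int_I\frac{d\nu}\nu\Big)^{1/2}.$$

(b) *For arbitrary rewards,*
$$\mathbb E\,K_j(q)\le2\theta+\sqrt{2\theta mH\ln(mH^2)}.$$

(c) *Let the rewards lie in $[0,1]$, and let $0<\varepsilon\le1$. With $\nu_{\min}=\varepsilon/(H\bar q)$, algorithm RPS almost surely returns a policy whose reward is within $\varepsilon$ of the maximum from every state. Its expected number of pivots at $j$ is at most*
$$2\theta+\sqrt{2\theta H\ln(H^2/\varepsilon)}.$$

*Proof.* (a) By the Cauchy–Schwarz inequality and (6),
$$|\mathscr P_j\cap I|^2\le H\bar q\sum_{\nu\in\mathscr P_j\cap I}\frac1{\Delta(\nu)}.$$
Apply Lemma 4.3 with $\psi$ the indicator of $I$, and then Jensen's inequality.

(b) Let $\sigma^*$ be optimal at wage zero, and put $s_e\triangleq-d_e^{\sigma^*}\ge0$. These numbers are not random, and at most $m$ of them are positive. If $\sigma$ is optimal at $\nu>0$, then Lemma 2.1(a) and (1) give
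$$s_{\sigma(i)}\le\sum_es_ex^\sigma_{ie}=f_i^{\sigma^*}-f_i^\sigma\le\nu g_i^{\sigma^*}\le\nu H\bar q,\qquad i\in N.\tag{8}$$

Consider a pivot at $j$ from $\sigma$ to $\tau$ at wage $\nu$, and let $s\triangleq\max_is_{\sigma(i)}$. By (4) and (8),
$$0<\nu\Delta(\nu)\le f_j^{\sigma^*}-f_j^\sigma\le Hs,\qquad\nu\ge\frac s{H\bar q}.\tag{9}$$
Define
$$I\triangleq\bigcup_{e:\,s_e>0}\Big[\frac{s_e}{H\bar q},\frac{mHs_e}{\bar q}\Big],\qquad\psi(\nu)\triangleq\sum_{e:\,s_e>0}\frac{Hs_e}\nu\,1_{\{\nu>mHs_e/\bar q\}}.$$
Then $\int_Id\nu/\nu\le m\ln(mH^2)$, so part (a) bounds the pivots in $I$ by the stated square root.

If the pivot lies outside $I$, then (9) forces $\nu>mHs/\bar q$, and hence $\Delta(\nu)\le\psi(\nu)$. Since $\int_0^\infty\psi(\nu)\,d\nu/\nu\le\bar q$, Lemma 4.3 bounds the expected number of such pivots by $2\theta$.

(c) The accuracy claim follows from (8). Part (a) bounds the pivots in $[\varepsilon/(H\bar q),H/\bar q]$ by the stated square root. Reward measures lie in $[0,H]$, so (4) gives $\Delta(\nu)\le H/\nu$. Lemma 4.3, with $\psi(\nu)=(H/\nu)1_{\{\nu>H/\bar q\}}$, then bounds the expected number of pivots at higher wages by $2\theta$. □

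Summing part (b) over the controllable states gives the following result.

**Corollary 4.5** *With the logarithmic law and $\nu_{\min}=0$, algorithm RPS solves any finite discounted MDP, from any starting policy, in an expected number of pivots at most*
$$n\Big\{2\ln a+\sqrt{2mH\,\ln a\,\ln(mH^2)}\Big\}.$$
*For a bandit, this is $O\big(n^{3/2}\sqrt{H\log(nH)}\big)$.*

## 5. Lower Bounds

The instances in this section are discrete-time bandits with discount factor $\beta=1-1/H$. They contain an absorbing uncontrollable *exit* state with zero reward.

### 5.1 An Oscillating Block

Fix an integer $B\ge1$ and a real $\rho\ge1$ with $H\ge128B\rho$, and let
$$k\triangleq\Big\lfloor\log_4\frac H{32B\rho}\Big\rfloor\ge1.$$
Then
$$k+3\le\log_2H,\qquad2^k-1\ge2^{k-1}\ge\frac1{23}\sqrt{\frac H{B\rho}}.\tag{10}$$
Given a *scale* $R>0$, put $c_l\triangleq(HR/2)(\beta/4)^l$. Since $\beta^k\ge1-k/H\ge1/2$, we have
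$$c_k\ge8B\rho R.\tag{11}$$

A *block* of scale $R$ consists of the states in Table 2. It has $k+2$ controllable states. These are the *driver* $v_0$, with work rate $q_0$, and the states $u_1,\dots,u_{k+1}$, with rates $q_1,\dots,q_{k+1}$. The block's *signal* is $Y(\nu)\triangleq\vartheta_{u_{k+1}}(\nu)-\vartheta_{u'}(\nu)$.

**Table 2: A Block of Scale $R$. Each Entry Gives the Reward and the Next State.**

| State | Passive action | Active action |
|---|---|---|
| $v_0$ | $0$; exit | $R$; $v_0$ |
| $u_0$ | $c_0$; exit | none |
| $u_l$, $1\le l\le k+1$ | $0$; $u_{l-1}$ | $0$; $v_{l-1}$ |
| $v_l$, $1\le l\le k$ | $c_l$; $u_{l-1}$ or $v_{l-1}$, equally likely | none |
| $u'$ | $0$; $u_k$ | none |

Define the *test wages*
$$\nu_t\triangleq(1-t2^{-k})R/q_0,\qquad0\le t<2^k.$$

**Lemma 5.1** *The signal is nonnegative, and the following holds.*

(a) *If $q_l\le\rho q_0$ for all $l$, then $Y(\nu_t)=0$ for even $t$, and $Y(\nu_t)\ge3B\rho R$ for odd $t$.*

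(b) *For each $Q\ge1$ there is a $C\ge1$, independent of $R$, with the following property. If all rates of the block lie in $[1/Q,Q]$, then $[R/C,CR]$ contains the test wages, and $Y$ vanishes at all positive wages outside that interval.*

*Proof.* Fix $\nu>0$, and write $y_l\triangleq\vartheta_{v_l}(\nu)-\vartheta_{u_l}(\nu)$. The Bellman equations give
$$y_0=H(R-\nu q_0)^+-c_0,\qquad Y=(\beta y_k-\nu q_{k+1})^+\ge0,$$
and, for $1\le l\le k$,
$$y_l=c_l+\tfrac\beta2y_{l-1}-(\beta y_{l-1}-\nu q_l)^+=c_l-\tfrac\beta2|y_{l-1}|+\eta_l,$$
where $0\le\eta_l\le\nu q_l$.

Let $T(z)\triangleq1-2|z|$ be the tent map on $[-1,1]$. The sequence $c_lT^l(z)$ obeys the same recursion with $\eta_l=0$. The recursion has Lipschitz constant at most $1/2$ in $y_{l-1}$. Hence, for any $z\in[-1,1]$,
$$|y_k-c_kT^k(z)|\le|y_0-c_0z|+2\nu\max_{1\le l\le k}q_l.\tag{12}$$

(a) At $\nu_t$ we have $y_0=c_0z$ with $z=-1+2t/2^k$, and $T^k(z)=(-1)^{t+1}$. Also, $\nu_tq_l\le\rho R$ for all $l$. By (11) and (12), $y_k<0$ for even $t$, so $Y=0$. For odd $t$, we get $y_k\ge6B\rho R$, so $Y\ge6\beta B\rho R-\rho R\ge3B\rho R$.

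(b) Take $z=1$ in (12). As $T^k(1)=-1$, we get $y_k\le-c_k+(H+2)Q\nu$. This is negative when $\nu/R$ is below a constant depending only on $H$, $k$ and $Q$. On the other hand, all optimal values in the block lie in $[0,H^2R]$, so $Y=0$ when $\nu\ge QH^2R$. Finally, the test wages lie in $[2^{-k}R/Q,QR]$. Any sufficiently large $C$ will therefore do. □

### 5.2 Model-Independent and Balanced Work Measures

**Theorem 5.2**

(a) *Let $H\ge128$ and $2\log_2H\le n\le H$. For every probability distribution of $q$ on $(0,\infty)^n$, there is a bandit with controllable states $1,\dots,n$, at most $n/2+1$ other states, and discount factor $1-1/H$, such that*
$$\mathbb E\sum_{j=1}^nK_j(q)\ge\frac{n^{3/2}\sqrt H}{600\,(\log_2H)^{3/2}}.$$

(b) *Let $\rho\ge1$ and $H\ge128\rho$. There is a bandit with at most $\log_2H$ controllable states and discount factor $1-1/H$, having a state $j$ such that*
$$K_j(q)\ge\tfrac1{23}\sqrt{H/\rho}$$
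*for every work vector whose rates are within a factor $\rho$ of each other.*

*Proof.* Take $B$ blocks, with scales $R_1,\dots,R_B$ and signals $Y_1,\dots,Y_B$. Add controllable states with zero rewards, which we call *followers*. From a follower, the process moves to a uniformly chosen block. It enters the block at $u_{k+1}$ under the active action, and at $u'$ under the passive one. At a follower $j$, the value of the active action minus that of the passive action is therefore
$$\frac\beta B\sum_{b=1}^BY_b(\nu)-\nu q_j.\tag{13}$$

Call a pair of a block $b$ and a follower $j$ *good* if the rates of $j$ and of the states of $b$ are all at most $\rho$ times the rate of $b$'s driver. Suppose that the pair is good, and that the other signals vanish at the test wages of $b$. By Lemma 5.1(a), (13) is negative at the even test wages of $b$. At the odd ones it is at least $(3\beta-1)\rho R_b>0$. State $j$ thus switches at least $2^k-1$ times over those wages.

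Part (b) now follows from (10), taking $B=1$ and a single follower.

For part (a), let $\rho=1$, $L\triangleq\log_2H\ge7$ and $B\triangleq\lceil n/(40L)\rceil$. Either $B=1$ or $B\le n/(20L)$. In both cases, $H\ge128B$ and $BL\le n/2$. By (10), the blocks contain at most $n/2$ controllable states, and equally many uncontrollable ones. Make the remaining controllable states followers, so that there are at least $n/2$ of them.

Choose $Q$ so that $q\in[1/Q,Q]^n$ with probability at least $1/2$. Take $C$ from Lemma 5.1(b), and set $R_b\triangleq(2C)^{2b}$. The intervals $[R_b/C,CR_b]$ are then disjoint. For $q\in[1/Q,Q]^n$, each signal vanishes at the test wages of the other blocks. Hence the total switch count is at least $2^k-1$ times the number of good pairs.

Assign the labels $1,\dots,n$ to the controllable states uniformly at random, independently of $q$. A pair involves $k+3$ controllable states. Given $q$, its driver has a largest rate among them with probability at least $1/(k+3)\ge1/L$. Averaging over both $q$ and the labels, and using (10), the total switch count is at least
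$$\frac12\cdot\frac n2\cdot B\cdot\frac1L\cdot\frac1{23}\sqrt{\frac HB}=\frac{n\sqrt{BH}}{92L}\ge\frac{n^{3/2}\sqrt H}{600L^{3/2}}.$$
Some fixed labeling attains at least this average. □

The distribution in part (a) may depend on $n$ and $H$, and its coordinates may be dependent or of very different sizes. In the stated range, Corollary 4.5 and Theorem 5.2(a) thus determine the best worst-case expected pivot count over all such distributions, within a factor $O(\log^2H)$. The lower bound concerns a work vector that stays fixed during the run. It does not cover rules that revise the vector as they pivot.

## 6. The Average Criterion under a Recurrence Condition

Consider a discrete-time model with transition probabilities $P_{ej}$ under the long-run average criterion. Suppose that we are given a state $0$ and numbers $1\le\mu_i\le H$ such that
$$\mu_i\ge1+\sum_{j\ne0}P_{ej}\mu_j,\qquad i\in N,\ e\in A_i.$$
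Thus $\mu_i$ bounds the expected time to reach state $0$ under any policy. Each policy then has a constant gain $\gamma$ and a unique relative value vector $b$ with $b_0=0$. We call a policy optimal when these satisfy the average optimality equations.

We use a reduction of the kind given by Akian and Gaubert (2013) and Feinberg and Huang (2019). For $e\in A_i$, take reward $r_e/\mu_i$, work $q_e/\mu_i$, and transition weights
$$\phi_{ej}\triangleq\frac{P_{ej}\mu_j}{\mu_i}\quad(j\ne0),\qquad\phi_{e0}\triangleq1-\frac1{\mu_i}-\sum_{j\ne0}\phi_{ej}.$$
These weights are nonnegative, and their sum is at most $1-1/H$. For $V_i\triangleq\gamma+b_i/\mu_i$, direct substitution gives
$$\frac{r_e}{\mu_i}+\sum_j\phi_{ej}V_j-V_i=\frac1{\mu_i}\Big\{r_e+\sum_jP_{ej}b_j-\gamma-b_i\Big\}.$$
So $V$ is the policy's reward measure in the discounted model, and the marginal rewards of the two models differ only by the positive factors $\mu_i$. The same holds for work. Hence the two models have the same optimal policies at every wage.

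Theorem 3.2 therefore holds for such average-criterion models. So do Theorem 4.4(a, b) and Corollary 4.5, provided that the scaled rates $q_e/\mu_i$ are drawn from the stated laws.
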